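# A short proof of the coderivative formula for polyhedral normal cone mappings in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henrion, Mordukhovich and Nam computed, in terms of the initial data, the limiting normal cone to the graph of the normal cone mapping of a polyhedral convex cone in a reflexive Banach space. We give a short proof of their theorem that quotes only the Farkas lemma. Adding two monotonicity inequalities yields the Fréchet normal cone, and the limiting normal cone is then read off from a finite cover of the graph. The coderivative formulas follow in a few lines. As an application, we characterize the Lipschitz-like property of solution maps to variational inequalities over such cones and compute its exact bound. Here the spaces are reflexive, and the base mapping is continuous and strictly differentiable at the reference point, with surjective derivative in the parameter.

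*Mathematics Subject Classification.* 49J52, 49J53, 49K40.

*Key words and phrases.* Polyhedral sets, normal cone mappings, monotonicity, coderivatives, variational inequalities.

## 1 Introduction

Stability criteria and optimality conditions for variational inequalities require derivatives of normal cone mappings. The basic case is

$$\mathcal F(x):=N(x;\Theta),\qquad \Theta:=\{x\in X\mid \langle x_i^*,x\rangle\le0,\ i\in T:=\{1,\dots,m\}\},\tag{1.1}$$

where $X$ is a real *reflexive Banach space* and the elements $x_i^*\in X^*$ are arbitrary.

For $X=\mathbb R^n$, Dontchev and Rockafellar [4] described the limiting normals to $\operatorname{gph}\mathcal F$ by pairs of faces of a critical cone. Henrion and Römisch [11] converted this description into index sets. The main theorem of Henrion, Mordukhovich and Nam [10, Theorem 4.1] gives an index formula in every reflexive space, with no qualification condition. It also shows that weak and strong limits of Fréchet normals produce the same cone. The coderivative formulas and stability criteria of [10] rest on this theorem. See [2] for an extension to generalized polyhedra and [6] for directional normals in $\mathbb R^n$.

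Our purpose is to prove that theorem, in full, by a simpler argument. The laborious step in [10] is to show that the expected pairs $(v^*,u)$ are Fréchet normals to the graph at a point $(x,x^*)$. It uses a proof by contradiction and weak compactness. The usual finite-dimensional route instead determines the entire graph near $(x,x^*)$ by the reduction lemma.

It turns out that *two points of the graph* suffice, namely $(x+tu,x^*)$ and $(x,x^*+tv^*)$ for one small $t>0$. Monotonicity compares every other point of the graph with these two. The sum of the two comparisons is the required estimate.

Section 2 fixes notation. Section 3 computes the prenormal cone. Section 4 proves the main theorem, deduces the coderivative formulas, and compares the argument with earlier ones. Section 5 treats robust stability and is not needed for the main theorem. No result of [10] is used in any proof. Statement numbers from [10] refer to its preprint version, in which a few points need correction (Remarks 4.5 and 5.2).

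## 2 Basic Definitions and Preliminaries

We identify $X^{**}$ with $X$ and use the sum norm on products of primal spaces. The polar of a cone $K$ is $K^*$, and $\operatorname{cone}\emptyset=\operatorname{span}\emptyset=\{0\}$.

For a subset $\Omega$ of a reflexive space, the *prenormal* (Fréchet normal) *cone* $\widehat N(z;\Omega)$ at $z\in\Omega$ consists of all $z^*$ such that

$$\langle z^*,z'-z\rangle\le o(\|z'-z\|)\quad\text{as } z'\to z,\ z'\in\Omega.$$

The *limiting normal cone* $N(\bar z;\Omega)$ consists of the weak limits of sequences $z_k^*\in\widehat N(z_k;\Omega)$ with $z_k\to\bar z$ in $\Omega$. The set $\Omega$ is *dually norm-stable* at $\bar z$ if norm limits give the same cone.

Put $G:=\operatorname{gph}\mathcal F$. The *coderivative* of $\mathcal F$ at $(\bar x,\bar x^*)\in G$ is

$$D^*\mathcal F(\bar x,\bar x^*)(u):=\{v^*\in X^*\mid (v^*,-u)\in N((\bar x,\bar x^*);G)\}.$$

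Using $\widehat N$ in place of $N$ defines the *precoderivative*.

Since $\Theta$ is convex, $(x,x^*)\in G$ means that $x\in\Theta$ and $\langle x^*,y-x\rangle\le0$ for all $y\in\Theta$. Adding two such inequalities gives *monotonicity*:

$$\langle y^*-x^*,y-x\rangle\ge0\quad\text{for all }(x,x^*),(y,y^*)\in G.\tag{2.1}$$

For $x\in\Theta$ let $I(x):=\{i\in T\mid\langle x_i^*,x\rangle=0\}$. For $P\subset Q\subset T$ put, as in [10],

$$\begin{aligned}
A_{Q,P}&:=\operatorname{span}\{x_i^*\mid i\in P\}+\operatorname{cone}\{x_i^*\mid i\in Q\setminus P\},\\
B_{Q,P}&:=\{u\in X\mid\langle x_i^*,u\rangle=0\ (i\in P),\ \ \langle x_i^*,u\rangle\le0\ (i\in Q\setminus P)\},\\
C_Q&:=\{x\in\Theta\mid I(x)=Q\}.
\end{aligned}$$

Sections 3 and 4 quote only the following classical fact; see [3] for a short algebraic proof.

**Lemma 2.1 (Farkas).** *Let $\varphi,\varphi_1,\dots,\varphi_r$ be linear forms on a real vector space. If $\varphi\le0$ wherever all $\varphi_j\le0$, then $\varphi\in\operatorname{cone}\{\varphi_1,\dots,\varphi_r\}$.*

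We have

$$A_{Q,P}^*=B_{Q,P},\qquad B_{Q,P}^*=A_{Q,P}.\tag{2.2}$$

The first equality is immediate. The second is Lemma 2.1 for the forms $x_i^*$ $(i\in Q)$ and $-x_i^*$ $(i\in P)$. Being polars, both cones are weakly closed. The feasible directions of $\Theta$ at $x\in\Theta$ form the cone $B_{I(x),\emptyset}$, so (2.2) also gives

$$\mathcal F(x)=\operatorname{cone}\{x_i^*\mid i\in I(x)\}.\tag{2.3}$$

## 3 Precoderivatives of Polyhedral Normal Cone Mappings

By (2.3), the graph $G$ is the union of the finitely many *cells*

$$G_{Q,P}:=C_Q\times\Big\{\sum_{i\in P}\lambda_ix_i^*\ \Big|\ \lambda_i>0\text{ for all }i\in P\Big\},\qquad P\subset Q\subset T.\tag{3.1}$$

Cells may be empty and may overlap.

**Theorem 3.1 (prenormals on a cell).** *If $(x,x^*)\in G_{Q,P}$, then*

$$\widehat N((x,x^*);G)=A_{Q,P}\times B_{Q,P}.$$

**Proof.** Let $v^*\in A_{Q,P}$ and $u\in B_{Q,P}$. For all small $t>0$,

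$$(x+tu,\,x^*)\in G\qquad\text{and}\qquad(x,\,x^*+tv^*)\in G.\tag{3.2}$$

Indeed, the constraints outside $Q$ are strict at $x$, so $x+tu\in\Theta$ and $P\subset I(x+tu)$. The coefficients of $x^*$ on $P$ are positive, so $x^*+tv^*\in\operatorname{cone}\{x_i^*\mid i\in Q\}$. Thus (3.2) follows from (2.3).

Fix such a $t$. Apply (2.1) to an arbitrary $(y,y^*)\in G$ and each point in (3.2):

$$\langle y^*-x^*,\,y-x-tu\rangle\ge0,\qquad\langle y^*-x^*-tv^*,\,y-x\rangle\ge0.$$

Adding these inequalities gives

$$\langle v^*,y-x\rangle+\langle y^*-x^*,u\rangle\le\frac2t\,\langle y^*-x^*,y-x\rangle\le\frac2t\,\|y^*-x^*\|\,\|y-x\|.\tag{3.3}$$

The right-hand side is of second order, so $(v^*,u)\in\widehat N((x,x^*);G)$.

Conversely, by (3.2) every prenormal is nonpositive on the directions in $B_{Q,P}\times\{0\}$ and $\{0\}\times A_{Q,P}$. It therefore belongs to $B_{Q,P}^*\times A_{Q,P}^*=A_{Q,P}\times B_{Q,P}$. $\triangle$

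Thus the precoderivative at a point of $G_{Q,P}$ sends $u$ to $A_{Q,P}$ if $-u\in B_{Q,P}$, and to $\emptyset$ otherwise.

## 4 Coderivatives of Polyhedral Normal Cone Mappings

Fix $(\bar x,\bar x^*)\in G$ and put

$$I:=I(\bar x),\qquad\mathcal I:=\{P\subset I\mid\bar x^*\in\operatorname{cone}\{x_i^*\mid i\in P\}\}.$$

The following is the main theorem [10, Theorem 4.1].

**Theorem 4.1 (limiting normals to the graph).** *For the mapping (1.1) on a reflexive Banach space, the graph $G$ is dually norm-stable at $(\bar x,\bar x^*)$, and*

$$N((\bar x,\bar x^*);G)=\bigcup_{P\subset Q\subset I,\ P\in\mathcal I,\ C_Q\ne\emptyset}A_{Q,P}\times B_{Q,P}.\tag{4.1}$$

**Proof.** Every sequence in $G$ has a subsequence in a single cell. On that cell the prenormal cone is constant and weakly closed, by Theorem 3.1. Hence

$$N((\bar x,\bar x^*);G)\subset\bigcup\big\{A_{Q,P}\times B_{Q,P}\ \big|\ (\bar x,\bar x^*)\in\operatorname{cl}G_{Q,P}\big\}.\tag{4.2}$$

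Each element on the right is itself a prenormal at points arbitrarily close to $(\bar x,\bar x^*)$. So equality holds in (4.2), and constant sequences of prenormals suffice. This proves dual norm-stability.

It remains to take the closures of the two factors in (3.1). The closure of the second is the closed cone $A_{P,\emptyset}=\operatorname{cone}\{x_i^*\mid i\in P\}$. For the first, $\bar x\in\operatorname{cl}C_Q$ forces $C_Q\neq\emptyset$ and $Q\subset I$. Conversely, if $Q\subset I$ and $x\in C_Q$, then $\bar x+tx\in C_Q$ for all $t>0$, so $\bar x\in\operatorname{cl}C_Q$. Thus (4.1) and (4.2) involve the same pairs $(Q,P)$. $\triangle$

Dual norm-stability implies that the coderivative is unchanged if norm convergence is required in just one component of the prenormals. This gives the *coderivative normality* of [10, Corollary 4.3].

The other formulas of [10, Section 4] are rearrangements of (4.1). Choose any representation

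$$\bar x^*=\sum_{i\in J}\lambda_ix_i^*\quad\text{with }J\subset I\text{ and all }\lambda_i>0.\tag{4.3}$$

**Corollary 4.2 (one multiplier suffices).** *We have*

$$N((\bar x,\bar x^*);G)=\bigcup_{J\subset P\subset Q\subset I,\ C_Q\ne\emptyset}A_{Q,P}\times B_{Q,P}.\tag{4.4}$$

*If the elements $x_i^*$, $i\in I$, are linearly independent, then $C_Q\ne\emptyset$ for every $Q\subset I$.*

**Proof.** Every pair $(Q,P)$ in (4.4) occurs in (4.1). Conversely, let $(Q,P)$ occur in (4.1). Since $P\in\mathcal I$,

$$\sum_{i\in J}\lambda_i\langle x_i^*,h\rangle=\langle\bar x^*,h\rangle=0\quad\text{for all }h\in B_{Q,P}.$$

For $h\in C_Q\subset B_{Q,P}$ all terms are nonpositive, hence zero, and so $J\subset Q$. It follows that the terms are nonpositive, hence zero, for every $h\in B_{Q,P}$. Thus $B_{Q,P}=B_{Q,P\cup J}$, and $A_{Q,P}=A_{Q,P\cup J}$ by (2.2). The pair $(Q,P\cup J)$ occurs in (4.4).

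Under linear independence, choose $h$ with $\langle x_i^*,h\rangle=0$ on $Q$ and $\langle x_i^*,h\rangle=-1$ on $I\setminus Q$. Then $\bar x+th\in C_Q$ for small $t>0$. $\triangle$

For $u\in X$, let $I_0(u)$, $I_>(u)$ and $I_\ge(u)$ be the sets of $i\in I$ for which $\langle x_i^*,u\rangle$ is zero, positive and nonnegative, respectively. Put

$$\Upsilon(J):=\bigcap\{I(x)\mid x\in\Theta,\ J\subset I(x)\}.$$

**Corollary 4.3 (the coderivative and its domain).** *The set $D^*\mathcal F(\bar x,\bar x^*)(u)$ is nonempty if and only if $J\subset I_0(u)$ and $\Upsilon(J)\subset I_\ge(u)$. For such $u$,*

$$\begin{aligned}D^*\mathcal F(\bar x,\bar x^*)(u)&=\bigcup_{J\subset Q\subset I_\ge(u),\ C_Q\neq\emptyset}A_{Q,\,Q\cap I_0(u)}\\&\subset\operatorname{span}\{x_i^*\mid i\in I_0(u)\}+\operatorname{cone}\{x_i^*\mid i\in I_>(u)\}.\end{aligned}\tag{4.5}$$

*If the elements $x_i^*$, $i\in I$, are linearly independent, then $\Upsilon(J)=J$ and the inclusion is an equality.*

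**Proof.** For $P\subset Q\subset I$, the condition $-u\in B_{Q,P}$ says that $P\subset I_0(u)$ and $Q\subset I_\ge(u)$. By (4.4), the coderivative is therefore empty unless $J\subset I_0(u)$. Assume this inclusion. The largest admissible $P$ for a given $Q$ is $Q\cap I_0(u)$. Since $A_{Q,P}$ increases with both indices, we obtain (4.5).

The sets $Q\supset J$ with $C_Q\neq\emptyset$ form a finite family containing $I$. This family is closed under intersection, because $I(x+y)=I(x)\cap I(y)$ for $x,y\in\Theta$. Its least member is thus $\Upsilon(J)$. So the union in (4.5) is nonempty exactly when $\Upsilon(J)\subset I_\ge(u)$.

Under linear independence, the family contains both $J$ and $I_\ge(u)$ by Corollary 4.2. This proves the last assertion. $\triangle$

Corollaries 4.2 and 4.3 contain Theorem 4.2, Proposition 4.4 and Theorems 4.5 and 4.6 of [10], the last two in the corrected form of Remark 4.5.

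**Remark 4.4 (comparison with known proofs).** The proof in [10] first expresses the prenormal cone through the critical cone $K=T(x;\Theta)\cap\{x^*\}^\perp$. Following Yao and Yen [14], it takes a violating sequence, stabilizes the active indices, extracts a weak limit of normalized differences, and shows that this limit lies in $K$. It then identifies $K$ with $B_{Q,P}$ and passes to the limit.

The finite-dimensional route of [4] has three ingredients:

- the reduction lemma [5, Lemma 2E.4];
- the description of nearby critical cones as differences of faces [5, Lemma 4H.2];
- for an index formula, the translation in [11, Proposition 3.2].

The streamlined treatment of polyhedral functions in [7] also goes through the first two. In infinite dimensions this route needs a further argument, since the prenormal cone need not be the polar of the contingent cone.

The present proof needs none of these steps. It uses no tangent or critical cones, no faces, no local description of the graph, and no compactness. Estimate (3.3) holds on the whole graph, and reflexivity serves only to identify $X^{**}$ with $X$.

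Several ideas are borrowed. Testing prenormals along the two coordinate slices occurs in [10, Proposition 3.2]. The inclusions (3.2) are a special case of the easy half of the reduction lemma. Passing to the limit through finitely many pieces with constant prenormal cone underlies [4, 10] and is developed systematically in [1].

Testing a variational inequality with radial perturbations is familiar from the work of Mignot [12] and Haraux [8] on projections. A product formula for prenormals is also known for the obstacle problem [9], whose proof we have not compared with ours. What is offered here is the use of (3.3) to remove the main technical step from the proof of Theorem 4.1.

**Remark 4.5 (a misprint).** In formulas (4.32) and (4.37) of the preprint [10], and in later formulas that repeat them, "cone" and "span" are interchanged. The order in (4.5) above is the one obtained in the proofs there; see [10, (4.36), (4.38)]. For $\Theta=(-\infty,0]\subset\mathbb R$, the pair $(-1,0)$ is a prenormal to $G$ at every $(0,s)$ with $s>0$. Hence $-1\in D^*\mathcal F(0,0)(0)$, whereas the printed formula gives $[0,\infty)$.

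## 5 Application to Robust Stability of Variational Inequalities

Let $Z$ be a reflexive Banach space, let $f\colon Z\times X\to X^*$ be continuous, and put

$$S(p):=\{x\in X\mid0\in f(p,x)+N(x;\Theta)\}.$$

Assume that $f$ is strictly differentiable at $\bar z=(\bar p,\bar x)\in\operatorname{gph}S$ and that $E:=\nabla_pf(\bar z)$ is surjective. Write $M:=\nabla_xf(\bar z)$, $\bar x^*:=-f(\bar z)$ and $\mathcal N:=N((\bar x,\bar x^*);G)$. Choose $J$ as in (4.3).

The map $S$ is *Lipschitz-like* around $\bar z$ with modulus $\ell$ if, for some neighborhood $V$ of $\bar x$,

$$S(p)\cap V\subset S(p')+\ell\|p-p'\|\mathbb B\quad\text{for all }p,p'\text{ near }\bar p,$$

where $\mathbb B$ is the closed unit ball. The infimum of such $\ell$ is $\operatorname{lip}S(\bar z)\in[0,\infty]$.

With $g(p,x):=(x,-f(p,x))$ we have $\operatorname{gph}S=g^{-1}(G)$, a closed set. The derivative $L:=\nabla g(\bar z)$ is surjective, and

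$$L(q,h)=(h,-Eq-Mh),\qquad L^*(v^*,-u)=(E^*u,\,M^*u+v^*).$$

We quote two general theorems, neither of which concerns polyhedra.

- *Lyusternik–Graves theorem* [13, Theorem 1.57]. If a map $g$ between Banach spaces is strictly differentiable at $\bar z$ with surjective derivative, then there is $\kappa>0$ such that
$$\operatorname{dist}(z;g^{-1}(y))\le\kappa\|g(z)-y\|\quad\text{for }(z,y)\text{ near }(\bar z,g(\bar z)).\tag{5.1}$$
- *Neighborhood criterion* [13, Theorem 4.7]. For a closed-graph map $S$ between Asplund (in particular, reflexive) spaces, $\operatorname{lip}S(\bar z)$ is the infimum of those $\ell\geq0$ for which $\|p^*\|\le\ell\|x^*\|$ holds for all $(p^*,x^*)\in\widehat N(z;\operatorname{gph}S)$ and all $z\in\operatorname{gph}S$ near $\bar z$.

**Theorem 5.1 (robust stability and its exact bound).** *Under the assumptions of this section,*

$$\operatorname{lip}S(\bar z)=\ell_0:=\sup\big\{\|E^*u\|\ \big|\ (v^*,-u)\in\mathcal N,\ \|M^*u+v^*\|\le1\big\},\tag{5.2}$$

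*where $\mathcal N$ is given by (4.1). Moreover, $S$ is Lipschitz-like around $\bar z$ if and only if both of the following hold:*

**(a)** *$-M^*u\in D^*\mathcal F(\bar x,\bar x^*)(u)$ implies $u=0$.*

**(b)** *If $u_k\in B_{J,J}$, $u_k\to0$ weakly and $\|M^*u_k\|\to0$, then $\|u_k\|\to0$.*

**Proof.** For each $\varepsilon>0$, the map $g-L$ is $\varepsilon$-Lipschitz near $\bar z$. In Steps 1 and 2 the point $z$ is taken close enough to $\bar z$ for this and (5.1) to apply around $z$.

*Step 1: $\ell_0\le\operatorname{lip}S(\bar z)$.* Let $\ell$ be a modulus of $S$, and let $w=(v^*,-u)\in\mathcal N$. By the proof of Theorem 4.1 and by (5.1), we have $w\in\widehat N(g(z);G)$ for points $z=(p,x)\in\operatorname{gph}S$ arbitrarily close to $\bar z$. For $\|q\|\le1$ and small $t>0$, choose $z_t=(p+tq,x_t)\in\operatorname{gph}S$ with $\|x_t-x\|\le\ell t$. Then

$$\begin{aligned}t\big(\langle E^*u,q\rangle-\ell\|M^*u+v^*\|\big)&\le\langle w,L(z_t-z)\rangle\\&\le\langle w,g(z_t)-g(z)\rangle+\varepsilon(1+\ell)\|w\|t\\&\le o(t)+\varepsilon(1+\ell)\|w\|t.\end{aligned}$$

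Divide by $t$, let $t\downarrow0$, and then let $\varepsilon\downarrow0$. This gives $\|E^*u\|\le\ell\|M^*u+v^*\|$.

*Step 2: $\operatorname{lip}S(\bar z)\le\ell_0$.* Assume $\ell_0<\infty$. Take $z^*=(p^*,x^*)\in\widehat N(z;\operatorname{gph}S)$ with $\|z^*\|=1$. For $z$ near $\bar z$, the point $g(z)$ lies in a cell $G_{Q,P}$ whose closure contains $g(\bar z)$. Write $A=A_{Q,P}$ and $B=B_{Q,P}$, so that $A\times B\subset\mathcal N$.

Suppose that $Ld$ lies in $B\times\{0\}$ or in $\{0\}\times A$. Then $g(z)+tLd\in G$ for small $t>0$ by (3.2). By (5.1),

$$\operatorname{dist}(z+td;\operatorname{gph}S)\le\kappa\varepsilon t\|d\|,$$

and hence $\langle z^*,d\rangle\le\kappa\varepsilon\|d\|$.

Every $d=(q,h)$ in $K:=L^{-1}(B\times A)$ is the sum of two such directions, $(q_1,h)$ and $(q-q_1,0)$. Here the open mapping theorem supplies $q_1$ with $Eq_1=-Mh$ and $\|q_1\|\le c_0\|h\|$, for a fixed constant $c_0$. Consequently

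$$\langle z^*,d\rangle\le\delta\|d\|\quad\text{for all }d\in K,\qquad\delta:=(1+2c_0)\kappa\varepsilon.$$

By separation, $z^*$ belongs to the closed convex set $K^*+\delta\mathbb B$. Elements of $K^*$ vanish on $\ker L$ and so factor through the surjection $L$. Thus $K^*=L^*(A\times B)\subset L^*\mathcal N$.

Since $\mathcal N$ is a cone, the definition of $\ell_0$ now yields $\|p^*\|\le\ell_0(\|x^*\|+\delta)+\delta$. By homogeneity, all prenormals at $z$ satisfy

$$\|p^*\|\le\ell_0\|x^*\|+\delta(1+\ell_0)(\|p^*\|+\|x^*\|).$$

As $\delta$ can be made arbitrarily small, the neighborhood criterion proves (5.2).

*Step 3: finiteness of $\ell_0$.* Since $E$ is surjective, $u\mapsto\|E^*u\|$ is an equivalent norm on $X$. So $\ell_0<\infty$ if and only if there is $c$ with

$$\|u\|\le c\,\|M^*u+v^*\|\quad\text{for all }(v^*,-u)\in\mathcal N.\tag{5.3}$$

Suppose that (a) and (b) hold but (5.3) fails. Choose $(v_k^*,-u_k)\in\mathcal N$ with $\|u_k\|=1$ and $M^*u_k+v_k^*\to0$. The $v_k^*$ are bounded and lie in a finite-dimensional space. Along a subsequence, $v_k^*\to v^*$ in norm and $u_k\to u$ weakly, with $v^*=-M^*u$. The cone $\mathcal N$ is weakly closed by (4.1), so (a) gives $u=0$. Hence $v^*=0$ and $\|M^*u_k\|\to0$. Since $u_k\in B_{J,J}$ by (4.4), this contradicts (b).

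Conversely, (5.3) clearly implies (a). Let $u_k$ be as in (b). The closed subspace $B_{I,I}$ has finite codimension, so weak convergence to zero provides $u_k'\in B_{I,I}$ with $\|u_k-u_k'\|\to0$. Taking $P=Q=I$ in (4.1) shows that $(0,-u_k')\in\mathcal N$. Therefore $\|u_k'\|\le c\|M^*u_k'\|\to0$, which proves (b). $\triangle$

**Remark 5.2 (comparison with known stability results).** By (4.1), condition (a) is criterion (5.10) of [10]. Under linear independence, (4.5) turns it into their criterion (5.12), corrected as in Remark 4.5. Condition (b) is their *kernel well-posedness*, which is automatic if $\dim X<\infty$.

Theorem 5.1 thus contains these characterizations from [10, Theorems 5.3 and 5.8]. It does not require linear independence, and it shows that (b) is necessary. It also gives equality in (5.2) without restricting the dimensions. If $\dim X<\infty$ and $\ell_0<\infty$, the supremum is attained, because (5.3) makes the feasible set compact.

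Two details of the preprint [10] are not reproduced as printed.

1. In its bounds (5.11) and (5.15), the norm constraint should read $\|x^*\|\le1$, in accordance with its definition (2.13). For infinite-dimensional $X$ we read "max" as "sup".
2. Its conditions (5.13) and (5.14) say that $M^*u\in A_{I,I}$ and $u\in B_{J,J}$ force $u=0$. By (4.4) this implies (a), but the asserted converse is false. Take $X=Z=\mathbb R$, $\Theta=(-\infty,0]$, $f(p,x)=x-p$ and $\bar z=(0,0)$. Then $S(p)=\{\min(p,0)\}$ is Lipschitz, while $A_{I,I}=B_{J,J}=\mathbb R$.
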